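# Optimal Accuracy in Unsupervised Change Detection using Calibrated DRE-CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a change point can be located when the pre- and post-change distributions must be learned from the time series itself. Adiga and Tandon bounded the probability that their density-ratio CUSUM estimator misses the change by $\alpha$ or more, assuming that the ratio is bounded and known exactly. We first sharpen their bound and remove the boundedness assumption. For known distributions, the new bound is within a factor of four of the minimax miss probability, whereas earlier finite-sample bounds left a factor of two in the exponent. Our main result concerns bounded ratios that are estimated from the data. We give a calibration step that makes the loss in the exponent quadratic in the error of the density ratio estimator (DRE), apart from an explicit term $R$ of order $\alpha^2/n$. A converse shows that $R$, including its constant, cannot be reduced. On a finite alphabet, not knowing the distributions therefore costs only a constant factor in the miss probability if and only if $\alpha=O(\sqrt n)$. For log-ratios of smoothness $\gamma$ in dimension $d$, the threshold is $\min\{\sqrt n,\ n^{2\gamma/(2\gamma+d)}\}$.

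## I. Introduction

Offline change detection asks for the time at which the distribution of a recorded time series switches. In the basic model, $X_{[1:n]}=(x_1,\dots,x_n)$ has independent entries. The first $T^*$ follow $P_1$ and the others follow $P_2$. If both distributions are known, the maximum likelihood (ML) estimate of $T^*$ maximizes a cumulative sum (CUSUM) of log-likelihood ratios.

For unknown distributions, Adiga and Tandon [1] proposed cutting the series at an arbitrary time $T_{\rm split}$ and using the ratio $w=p_{\rm left}/p_{\rm right}$ of the average densities on the two sides. Their main theorem states that if $|\log w|\le A$, the maximizer $\hat T$ of the CUSUM of $\log w$ satisfies

$$P[|\hat T-T^*|\ge\alpha]\le\tfrac{32}{3}\exp\left(-\frac{\alpha C^2}{2A^2}\right),\qquad C=\min\{E_1\log w,\,-E_2\log w\}.\tag{1}$$

Here $E_j$ is expectation under $P_j$. This bound treats $w$ as known. The effect of estimating $w$ from finitely many samples is posed in [1] as an open direction.

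**Main Contributions:** Let $m=2\alpha-1$, and let $e_m$ be the smallest sum of the two error probabilities for testing $P_1$ against $P_2$ with $m$ samples.

Theorem 1 improves (1) for every pair of distributions and every split, with no boundedness assumption. It also shows that the minimax miss probability for known distributions lies between $e_m/2$ and $2e_m$.

Our main results, Theorems 2 and 3, concern unknown distributions with a bounded log-ratio. Let $I$ be the Chernoff information, attained at the tilted distribution $V\propto p_1^sp_2^{1-s}$. On a finite alphabet, with $T^*$ away from the ends, they identify the best attainable miss probability $\beta$ as

$$\log\frac1\beta=mI+\log(1+\sqrt{mI})-\underbrace{\frac{s(1-s)m^2}{2}\left[\frac{\chi^2(V\|P_1)}{T^*}+\frac{\chi^2(V\|P_2)}{n-T^*}\right]}_{R}+O\!\left(1+\frac{m^3}{n^2}\right).\tag{2}$$

A data-driven variant of DRE-CUSUM attains (2). No estimator can do better at both of two instances arbitrarily close to the given one as $m/n\to0$. The first two terms are the known-distribution optimum, so $R$ is the price of learning.

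Both theorems are non-asymptotic, hold on any sample space, and are uniform over arbitrarily weak changes. A DRE with $L^2$ error $\varepsilon$ adds a term of order $m\varepsilon^2$. We show that this term is also necessary for Hölder classes.

**Related work:** The proof of (1) adapts the analysis of Cummings et al. [2]. The sharpest finite-sample bounds we know of are due to Yadav et al. [3] and assume known distributions. In our notation, they prove $\beta\le2e^{-\alpha I}$ for ML and the minimax lower bound $e^{-mI-O(\sqrt m)}$. Theorem 1 closes this gap by combining their martingale approach with a different decision rule. For known distributions and $\alpha$ proportional to $n$, minimax exponents were studied earlier by Korostelev [4] and by Puhalskii and Spokoiny [5]. The idea of choosing an interval outside which the likelihood is small comes from that theory.

For unknown distributions, Ritov [6] and Borovkov [7] studied large-sample estimation, and Ferger [8] proved exponential tail bounds. Localization rates for learned scores were obtained by Kanrar et al. [9], who train on the two ends of the series as we do, and by Hore and Ramdas [10], [11]. He et al. [12] found first-order optimal confidence widths on finite alphabets, given labelled training sequences and an erasure option. To our knowledge, none of these works gives the miss probability up to a constant factor, the term $R$, or the thresholds above.

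Several of our tools are borrowed. Comparing an error probability with its known-distribution optimum is the competitive minimax criterion of Feder and Merhav [13]. The first-order sensitivity of testing exponents to mismatch, in which $\chi^2(V\|P_j)$ also appears, was studied by Boroumand and Guillén i Fàbregas [14]. Our calibration is a linearized geometric bridge estimate [15], used to cancel first-order errors as in debiased learning [16]. The square-root prefactor comes from the tilting argument of Bahadur and Ranga Rao [17].

## II. Unsupervised Change Detection

**Problem formulation.** *The samples are independent, with $X_{[1:T^*]}\sim P_1$ and $X_{[T^*+1:n]}\sim P_2$, where $P_1\ne P_2$ and $1\le T^*\le n-1$. We seek an integer estimate of $T^*$.* Our $T^*$ is the last pre-change index, while [1] uses the first post-change index.

**Definition 1.** For an integer $\alpha\ge1$, the miss probability of $\hat T$ is
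$$\beta(\hat T;P_1,P_2,T^*)=P[|\hat T-T^*|\ge\alpha].$$
Thus $\hat T$ is $(\alpha,\beta)$-accurate in the sense of [1]. Throughout,
$$m=2\alpha-1,\qquad e_m=e_m(P_1,P_2)=\int\min\{p_1^{\otimes m},p_2^{\otimes m}\}.$$

We begin by changing how the estimate is read from the CUSUM curve.

**Definition 2.** Let $S$ be a function on $\{t_-,\dots,t_+\}$. Let $t_0$ be the smallest $t$ in this set such that
$$\max_{k\le t}S(k)\ge\max_{k\ge t+m}S(k),$$
where an empty maximum is $-\infty$. The *balanced estimate* is $\operatorname{Bal}(S)=\min\{t_0+\alpha-1,\,t_+\}$.

It can be computed in linear time from running maxima. The maximizer of $S$ can be misled by a competitor at distance $\alpha$. The balanced estimate can only be misled by a competitor at distance at least $2\alpha-1$.

**Proposition 1.** *If $S(T)$ is finite and $S(k)<S(T)$ whenever $|k-T|\ge m$, then $|\operatorname{Bal}(S)-T|<\alpha$.*

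The proof is in Appendix A.

Now fix $1\le T_{\rm split}<n$. Let $P_{\rm left}$ and $P_{\rm right}$ be the average distributions of the first $T_{\rm split}$ samples and of the remaining samples. For $1\le t<n$, put
$$S_{\rm DR}(t)=\sum_{i\le t}\log\frac{w(x_i)}{1+w(x_i)}+\sum_{i>t}\log\frac1{1+w(x_i)}.$$
Up to a term that does not depend on $t$, this is the statistic of [1]. In this form it remains defined when $w$ equals $0$ or $\infty$. Let
$$J=-\log\max\Big\{\inf_{0<u\le1}E_2w^u,\ \inf_{0<u\le1}E_1w^{-u}\Big\}.$$

**Theorem 1.** *Let $P_1\ne P_2$ be arbitrary.*

*(a) For every split, a maximizer of $S_{\rm DR}$ has $\beta\le2e^{-\alpha J}$, and $\operatorname{Bal}(S_{\rm DR})$ has*
$$\beta\le2e^{-(2\alpha-1)J}.$$
*The exponent $J$ is at least the Chernoff information of $(P_{\rm left},P_{\rm right})$, which is positive. If $|\log w|\le A$, then also $J\ge C^2/(2A^2)$.*

*(b) If $P_1,P_2$ are known and $n\ge m+2$, then*
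$$\tfrac12e_m\le\inf_{\hat T}\max_{T^*}\beta(\hat T;P_1,P_2,T^*)\le2e_m.$$
*The upper bound is attained by the balanced estimate with $w=p_1/p_2$.*

Appendix B contains the proof. Part (a) improves (1) under weaker hypotheses. Part (b) makes $e_m$ the benchmark for estimators that do not know the distributions.

### A. The Calibrated DRE-CUSUM Estimator

From now on, $g=\log(p_1/p_2)$ is unknown and $|g|\le A$. We write $\|\cdot\|$ for the $L^2(P_2)$ norm.

**Definition 3.** Let $\psi(u)=\log E_2e^{ug}$, let $s\in(0,1)$ be its minimizer, and let $I=-\psi(s)$. Put $dV_u=e^{ug-\psi(u)}dP_2$ and $V=V_s$. The densities $y_j=dV/dP_j$ and the divergences $\chi_j=\chi^2(V\|P_j)=\operatorname{Var}_jy_j$ are

$$\begin{aligned}y_1&=e^{(s-1)g-\psi(s)},&\chi_1&=e^{\psi(2s-1)-2\psi(s)}-1,\\ y_2&=e^{sg-\psi(s)},&\chi_2&=e^{\psi(2s)-2\psi(s)}-1.\end{aligned}\tag{3}$$

Finally, set
$$n_0=\min\{T^*,n-T^*\},\qquad\sigma^2=\frac{\chi_1}{T^*}+\frac{\chi_2}{n-T^*},\qquad R=\frac{s(1-s)}2m^2\sigma^2.$$

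We allow any DRE that obeys a deviation bound of the usual form. Appendix F verifies the bound for the models in Section III.

**Assumption 1.** Given $N$ samples from each of $P_1$ and $P_2$, the DRE returns a function $f$ with $|f|\le A$ such that
$$P\big[\|f-g\|^2>\varepsilon_N^2+Bz/N\big]\le e^{-z}\qquad\text{for all }z>0.$$

---

**Algorithm 1: Calibrated DRE-CUSUM**

Input: $X_{[1:n]}$, tolerance $\alpha$, block length $N$.

1. **DRE training.** Obtain $f$ from $X_{[1:N]}$ and $X_{[n-N+1:n]}$. Let $\hat E$ denote the average over $X_{[n-2N+1:n-N]}$. Set
$$\hat g=f-\log\hat Ee^f,\qquad\hat\psi(u)=\log\hat Ee^{u\hat g}.$$
Let $\hat s$ minimize $\hat\psi$ on $[0,1]$. Define $\hat y_j,\hat\chi_j$ by substituting $\hat g,\hat\psi,\hat s$ in (3).

2. **Coarse detection.** Let $\tilde T$ maximize $\sum_{i=N+1}^t\hat g(x_i)$ over $N\le t\le n-2N$. Set $\ell=\lfloor\tilde T/N\rfloor$, $t_-=(\ell-1)N$ and $t_+=(\ell+2)N$.

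3. **Calibration.** Set $n_1=t_--N$ and $n_2=n-2N-t_+$. If either is nonpositive, return $\tilde T$. Otherwise, let $\bar y_1$ be the average of $\hat y_1$ over $X_{[N+1:t_-]}$, and let $\bar y_2$ be the average of $\hat y_2$ over $X_{[t_++1:n-2N]}$. Set
$$\theta=\bar y_2-\bar y_1+\Big(\hat s-\frac12\Big)m\Big(\frac{\hat\chi_1}{n_1}+\frac{\hat\chi_2}{n_2}\Big).$$

4. **Balanced detection.** Return $\operatorname{Bal}(S)$, where $S(t)=\sum_{i=t_-+1}^t(\hat g(x_i)-\theta)$ for $t_-\le t\le t_+$.

---

Our main accuracy guarantee is the following.

**Theorem 2.** *Let $|g|\le A$ and let Assumption 1 hold. There is a constant $K$, depending only on $A$ and $B$, such that whenever $Km\le N\le n_0/10$, Algorithm 1 satisfies*
$$\beta\le K\,e_m\exp\left\{R+K\Big(m\varepsilon_N^2+\frac{m^2IN}{n_0^2}\Big)\right\}.$$

The proof is in Appendix D and uses the lemmas of Appendix C. To first order, an error in $\hat g$ makes late estimates more likely and early estimates less likely, or the reverse. The offset $\theta$ cancels this effect, leaving only the squared error. The sampling fluctuations of $\theta$ then produce $R$.

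The next theorem shows that every estimator must pay $R$.

**Theorem 3.** *Let $|g|\le A$. There are $K,c>0$, depending only on $A$, for which the following holds whenever $n_0\ge Km$. Put*
$$k_1=T^*,\qquad k_2=n-T^*-m,\qquad Q_j=P_j+\frac m{k_j}(P_j-V).$$
*Then $Q_1,Q_2$ are probability distributions, and every estimator satisfies*
$$\max\left\{\frac{\beta(\hat T;Q_1,P_2,T^*)}{e_m(Q_1,P_2)},\ \frac{\beta(\hat T;P_1,Q_2,T^*+m)}{e_m(P_1,Q_2)}\right\}\ge c\exp\left\{R-K\frac{m^3I}{n_0^2}\right\}.$$

The proof is in Appendix E.

**Remark 1.** *Size of the terms:* Appendix C shows that $e_m\asymp e^{-mI}/(1+\sqrt{mI})$ and $R\asymp m^2I/n_0$, with constants depending only on $A$. Thus $R$ stays bounded exactly when $\alpha=O(\sqrt{n_0/I})$.

**Remark 2.** *Comparison with (1):* Take $P_1={\rm Bern}(0.3)$, $P_2={\rm Bern}(0.7)$, $T^*=n/4$ and $T_{\rm split}=n/2$. The exponent in (1), which uses the exact ratio, is about $0.013\alpha$. With an estimated ratio, the leading exponent in (2) is $2I\alpha\approx0.174\alpha$, and $R=8m^2/(63n)$.

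## III. Accuracy for Specific DRE Models

Fix $\tau\in(0,1/2)$ and a class $\mathcal P$ of pairs of distinct distributions. Let $\mathcal H$ consist of the triples $(P_1,P_2,T^*)$ with $(P_1,P_2)\in\mathcal P$ and $n_0\ge\tau n$. Define the price of not knowing the distributions as
$$\Pi=\inf_{\hat T}\sup_{\mathcal H}\ \log\frac{\beta(\hat T;P_1,P_2,T^*)}{e_m(P_1,P_2)}.$$
In this section, constants may depend on $\tau$ and $\mathcal P$. We assume $1\le\alpha\le cn$ for a small constant $c$. All upper bounds are attained by Algorithm 1, and the proofs are in Appendix F.

**(a) Finite alphabets**

**Corollary 1.** *On a finite alphabet, let $\mathcal P$ be compact and convex with nonempty interior. Suppose that each of its pairs consists of distinct distributions of full support. Then*
$$\Pi=\max_{\mathcal H}R+O(1+\alpha^3/n^2).$$

This determines $e^\Pi$ up to a constant factor for all $\alpha=O(n^{2/3})$. It also shows that $\Pi$ is bounded if and only if $\alpha=O(\sqrt n)$.

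**(b) Smooth density ratios**

**Corollary 2.** *Let $\mathcal P$ consist of the pairs on $[0,1]^d$ whose log-ratio has Hölder norm $\|g\|_{C^\gamma}<A$, where $\gamma>0$. Then*
$$c\,r-K\le\Pi\le Kr+K,\qquad r=\frac{\alpha^2}n+\alpha\,n^{-2\gamma/(2\gamma+d)}.$$
*If $\gamma>d/2$ and $\alpha=o(n)$, then $\Pi=\sup_{\mathcal H}R+o(\alpha^2/n)+O(1)$.*

Above smoothness $d/2$, the price obeys the same leading-order formula as on a finite alphabet. Below it, the estimation rate sets the threshold.

**(c) The exact ratio at an arbitrary split**

With the input used in [1], Algorithm 1 removes the dependence of the guarantee on the split.

**Corollary 3.** *Suppose that $|g|\le A$, $n_0\ge\tau n$, and $w=p_{\rm left}/p_{\rm right}$ is available for some given $T_{\rm split}$. Then one can attain $\beta\le Ke_m\,e^{K\alpha^2/n}$, with constants depending only on $A$ and $\tau$.*

## IV. Discussion and Future Work

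We have replaced the guarantee (1) by one that accounts for density ratio estimation and is matched by a converse. The method needs two additions to DRE-CUSUM: a scalar calibration and a balanced decision rule. The balanced rule takes the tolerance $\alpha$ as an input, and we have not optimized the constants $K$. Three questions remain open.

a) Theorems 2 and 3 assume a bounded log-ratio. For heavy-tailed ratios $\chi_j$ may be infinite, and the price must then take another form.

b) When $\alpha$ is proportional to $n$, we determine the order of the price but not its exact constant.

c) Theorem 2 requires $n_0\ge10N$. Changes closer to the ends, and multiple changes, need a different training scheme.

## References

[1] S. Adiga and R. Tandon, "Unsupervised change detection using DRE-CUSUM," arXiv:2201.11678, 2022.

[2] R. Cummings, S. Krehbiel, Y. Mei, R. Tuo, and W. Zhang, "Differentially private change-point detection," *NeurIPS*, 2018.

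[3] A. K. Yadav, C. Cadir, Y. Y. Shkel, and M. Gastpar, "Locally private parametric methods for change-point detection," arXiv:2602.13619, 2026.

[4] A. Korostelev, "Minimax large deviations risk in change-point problems," *Math. Methods Statist.*, vol. 6, 1997.

[5] A. Puhalskii and V. Spokoiny, "On large-deviation efficiency in statistical inference," *Bernoulli*, vol. 4, 1998.

[6] Y. Ritov, "Asymptotic efficient estimation of the change point with unknown distributions," *Ann. Statist.*, vol. 18, 1990.

[7] A. A. Borovkov, "Large sample change-point estimation when distributions are unknown," *Teor. Veroyatnost. i Primenen.*, vol. 53, 2008.

[8] D. Ferger, "Exponential and polynomial tailbounds for change-point estimators," *J. Statist. Plann. Inference*, vol. 92, 2001.

[9] R. Kanrar, F. Jiang, and Z. Cai, "Model-free change-point detection using AUC of a classifier," arXiv:2404.06995, 2024.

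[10] R. Hore and A. Ramdas, "Conformal changepoint localization," arXiv:2602.06267, 2026.

[11] R. Hore and A. Ramdas, "Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals," arXiv:2611.07399, 2026.

[12] H. He, Q. Zhang, and V. Y. F. Tan, "Optimal change-point detection with training sequences in the large and moderate deviations regimes," arXiv:2003.06511, 2020.

[13] M. Feder and N. Merhav, "Universal composite hypothesis testing: a competitive minimax approach," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[14] P. Boroumand and A. Guillén i Fàbregas, "Mismatched binary hypothesis testing: error exponent sensitivity," arXiv:2107.06679, 2021.

[15] X.-L. Meng and W. H. Wong, "Simulating ratios of normalizing constants via a simple identity: a theoretical exploration," *Statist. Sinica*, vol. 6, 1996.

[16] V. Chernozhukov et al., "Double/debiased machine learning for treatment and structural parameters," *Econom. J.*, vol. 21, 2018.

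[17] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[18] T. Kanamori, S. Hido, and M. Sugiyama, "A least-squares approach to direct importance estimation," *J. Mach. Learn. Res.*, vol. 10, 2009.

[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Proof of Proposition 1

The inequality in Definition 2 holds at $t=T$, so $t_0\le T$. For $t\le T-m$, its left side is less than $S(T)$ and its right side is at least $S(T)$. Hence $t_0\ge T-m+1$.

It follows that $t_0+\alpha-1\in[T-\alpha+1,T+\alpha-1]$. Truncation at $t_+\ge T$ preserves this. ∎

## Appendix B: Proof of Theorem 1

Write $P_{\rm left}=\lambda P_1+(1-\lambda)P_2$ and $P_{\rm right}=\lambda'P_1+(1-\lambda')P_2$. For every split, $0\le\lambda'<\lambda\le1$, and either $\lambda=1$ or $\lambda'=0$. Thus $w>0$ almost surely under $P_1$, and $w<\infty$ almost surely under $P_2$. In particular, $S_{\rm DR}(T^*)$ is finite.

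Let $0<u\le1$. On $\{p_{\rm right}>0\}$ we have $(w^u-1)(p_{\rm right}-p_2)\ge0$, since each factor vanishes or has the sign of $p_1-p_2$. Integrating, and arguing symmetrically for $P_1$, gives

$$E_2w^u\le\int p_{\rm left}^up_{\rm right}^{1-u}\le1,\qquad E_1w^{-u}\le\int p_{\rm left}^{1-u}p_{\rm right}^u\le1.\tag{4}$$

So the running products of $w(x_i)$ to the right of $T^*$, and of $1/w(x_i)$ to its left, are nonnegative supermartingales. Ville's inequality states that a nonnegative supermartingale started at $M$ reaches $1$ with probability at most $\min\{1,M\}$. Applying it after the first $k$ factors,

$$P\big[\exists t:\ |t-T^*|\ge k,\ S_{\rm DR}(t)\ge S_{\rm DR}(T^*)\big]\le D_k,$$

where
$$D_k=E_2\min\Big\{1,\prod_{i\le k}w(x_i)\Big\}+E_1\min\Big\{1,\prod_{i\le k}w(x_i)^{-1}\Big\}.$$

The maximizer therefore has $\beta\le D_\alpha$. By Proposition 1, the balanced estimate has $\beta\le D_m$. Since $\min\{1,z\}\le z^u$, we have $D_k\le2e^{-kJ}$. The comparison of $J$ with the Chernoff information follows from (4).

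If $|\log w|\le A$, Hoeffding's lemma bounds both $E_2w^u$ and $E_1w^{-u}$ by $\exp(-uC+u^2A^2/2)$. At $u=1$ one of these expectations equals $1$, so $C\le A^2/2$. We may therefore take $u=C/A^2$, which gives $J\ge C^2/(2A^2)$. This proves (a).

For $w=p_1/p_2$ we have $D_m=2e_m$, which is the upper bound in (b).

For the lower bound, let $\mathbb P_0,\mathbb P_1$ be laws of the data with changes at $T$ and $T+m$. Let $\beta_0,\beta_1$ be the corresponding miss probabilities. No integer is within $\alpha-1$ of both times. Hence, for all $b_0,b_1>0$,

$$b_0\beta_0+b_1\beta_1\ge\int\min\{b_0\,d\mathbb P_0,\ b_1\,d\mathbb P_1\}.\tag{5}$$

Take $b_0=b_1=1$ and the same pair $(P_1,P_2)$ in both laws. The right side is then $e_m$. ∎

## Appendix C: Auxiliary Lemmas

In Appendices C–E, the positive constants $K,c$ and those implicit in $\asymp$ and $O(\cdot)$ depend only on $A$, unless stated otherwise. In Appendix D they may also depend on $B$. Their values can change between occurrences.

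Since $\operatorname{Var}h=\min_aE(h-a)^2$, two laws whose density ratio lies in $[1/K,K]$ give comparable variances to every function. We use this repeatedly.

**Lemma 1.** *We have $I\le K$, $c\le s\le1-c$, and $\|g\|^2\asymp\operatorname{Var}_jg\asymp\chi_j\asymp I$. On $[-1,2]$, $\psi''\asymp I$ and $|\psi'|\le KI$. Also $\psi(1/2)\le-cI$.*

*Proof.* Let $v=\operatorname{Var}_2g\le A^2$. On $[-1,2]$ we have $\psi''(u)=\operatorname{Var}_{V_u}g\asymp v$. As $\psi(0)=\psi(1)=0$, it follows that $-\psi(u)\asymp vu(1-u)$ on $[0,1]$. Thus $I\asymp v$, $s(1-s)\ge c$ and $\psi(1/2)\le-cI$.

Since $\psi'(s)=0$, we get $|\psi'|\le KI$. In particular, $\|g\|^2=v+\psi'(0)^2\asymp I$. Finally, $y_j$ is a bi-Lipschitz function of $g\in[-A,A]$, so $\chi_j\asymp v$. ∎

**Lemma 2.** *Let $L$ be a sum of independent variables, each confined to an interval of length $H$. Let $\varsigma^2=\operatorname{Var}L$.*

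*(a) For $a>0$, $Ee^{-a|L|}\le K(H,a)/(1+\varsigma)$.*

*(b) If $EL=0$, then $Ee^{-|L|}\ge c(H)/(1+\varsigma)$.*

*Proof.* We may assume $\varsigma>0$. By the Berry–Esseen theorem, the distribution function of $L$ is uniformly within $H/\varsigma$ of the normal one with the same mean and variance. Every unit interval therefore has probability at most $\min\{1,(1+2H)/\varsigma\}$. Summing over unit intervals proves (a).

For (b), if $\varsigma\ge10H$, the same approximation gives $P[|L|\le10H]\ge2H/\varsigma$. Otherwise, Chebyshev's inequality gives $P[|L|\le20H]\ge3/4$. ∎

For equivalent finite measures $\nu_0,\nu_1$, put $L=\log(d\nu_1/d\nu_0)$ and $\Phi(u)=\log\int e^{uL}d\nu_0$. Let $E^{(u)}$ be expectation under $e^{uL-\Phi(u)}d\nu_0$. Then

$$\int\min\{d\nu_0,d\nu_1\}=e^{\Phi(u)}E^{(u)}\min\{e^{-uL},e^{(1-u)L}\}.\tag{6}$$

Take $\nu_0=P_2^{\otimes m}$, $\nu_1=P_1^{\otimes m}$ and $u=s$. Under the tilted law, $L$ has mean zero and variance of order $mI$. Lemmas 1 and 2 give

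$$e_m\asymp\frac{e^{-mI}}{1+\sqrt{mI}},\qquad\text{and hence}\qquad e_m\ge ce^{-2mI}.\tag{7}$$

The next lemma gives the same prefactor for a maximum, with no condition on the drift.

**Lemma 3.** *Let $U_1,U_2,\dots$ be i.i.d. with variance $v$ and values in an interval of length $H$. Put $W_k=\sum_{i\le k}U_i$ and $\Lambda(u)=\log Ee^{uU_1}$. For $0<u_0\le u\le1$,*
$$P[\exists k\ge m:\ W_k\ge0]\le\frac{K(H,u_0)\,e^{m\Lambda(u)}}{1+\sqrt{mv}}.$$

*Proof.* Let $\zeta(t)=\Lambda(t)/t$. On $(0,2]$,
$$\zeta'(t)=t^{-2}\int_0^tz\Lambda''(z)\,dz\in[c_1v,K_1v],$$
where $c_1\le K_1$ depend only on $H$. Set $\eta=c_1u_0/(4K_1)$.

Suppose first that $\Lambda(u+\eta)\le0$. Then $e^{(u+\eta)W_k}$ is a supermartingale. Ville's inequality bounds the probability by
$$E\min\{1,e^{(u+\eta)W_m}\}=e^{m\Lambda(u)}E^{(u)}\min\{e^{-uW_m},e^{\eta W_m}\},$$
where $E^{(u)}$ tilts each $U_i$ by $e^{uU_i}$. Lemma 2(a) gives the claim.

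Otherwise $\zeta(u+\eta)>0$, so $\zeta(u)\ge-K_1v\eta$. Therefore
$$\Lambda(u/2)-\Lambda(u)=\frac u2\big[\zeta(u/2)-\zeta(u)\big]-\frac u2\zeta(u)\le-\frac{c_1u_0^2v}8.$$
The probability is at most $e^{m\Lambda(u/2)}$. This follows from Ville's inequality if $\Lambda(u/2)\le0$, and is trivial otherwise. The claim follows because $e^{-cmv}\le K/(1+\sqrt{mv})$. ∎

## Appendix D: Proof of Theorem 2

Let $\mathcal D$ denote the $3N$ samples used in the training stage, together with any randomness of the DRE.

**Step 1: Reduction to a conditional bound.** Define
$$Z=\sum_{k\ge1}\frac{k^22^k}{k!}\big|(\hat E-E_2)f^k\big|,\qquad\Delta=\min\Big\{\sqrt I,\ \|f-g\|+\frac Z{\sqrt I}\Big\}.$$
Expanding the exponential shows that

$$\big|(\hat E-E_2)f^qe^{uf}\big|\le Z\qquad(|u|\le2,\ q=0,1,2).\tag{8}$$

Given $f$, the function $f^k$ is bounded by $A^k$ and has norm at most $A^{k-1}\|f\|$. By Bernstein's inequality, for $z\ge1$ the conditional $L^z$ norm of $(\hat E-E_2)f^k$ is at most
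$$K\big(A^{k-1}\|f\|\sqrt{z/N}+A^kz/N\big).$$
Minkowski's and Markov's inequalities then give
$$Z\le K\big(\|f\|\sqrt{z/N}+z/N\big)$$
with probability at least $1-e^{-z}$.

If $z\ge NI$, then $\Delta^2\le z/N$. If $\|f-g\|\ge\sqrt I$, then $\Delta\le\|f-g\|$. In the remaining case $\|f\|\le K\sqrt I$, and the last display gives $Z/\sqrt I\le K\sqrt{z/N}$. Together with Assumption 1, this proves
$$P[\Delta^2>K(\varepsilon_N^2+z/N)]\le2e^{-z}\qquad(z\ge1).$$
Consequently, for any $K_1>0$ we have $Ee^{K_1m\Delta^2}\le Ke^{KK_1m\varepsilon_N^2}$ once $N\ge2KK_1m$. It therefore suffices to prove

$$P[|\hat T-T^*|\ge\alpha\mid\mathcal D]\le Ke_me^{R+K\rho},\qquad\rho=m\Delta^2+\frac{m^2IN}{n_0^2}.\tag{9}$$

Let $c_0<1$ be a sufficiently small constant. If $\Delta>c_0\sqrt I$, then (7) shows that the right side of (9) exceeds $1$ for a suitable $K$. So we fix $\mathcal D$ with $\Delta\le c_0\sqrt I$. Then
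$$\|f-g\|\le\Delta,\qquad Z\le\sqrt I\Delta.$$
All probabilities below are conditional on $\mathcal D$.

**Step 2: The estimated Chernoff parameters.** For $u\in[-1,2]$, put $a_q=E_2g^qe^{ug}$ and $\hat a_q=\hat Ef^qe^{uf}$. By (8) and Lipschitz continuity, $|\hat a_q-a_q|\le K\Delta$ for $q=0,1$.

For $q=2$, we use $|f^2e^{uf}-g^2e^{ug}|\le K(|f|+|g|)|f-g|$. With (8) and Cauchy–Schwarz, this gives $|\hat a_2-a_2|\le K\sqrt I\Delta$.

Moreover, $a_0\asymp\hat a_0\asymp1$, $|a_1|\le K\sqrt I$ and $a_2\le KI$. Since $\psi''=a_2/a_0-(a_1/a_0)^2$, and likewise for $\hat\psi''$, we obtain
$$|\hat\psi''-\psi''|\le K\sqrt I\Delta\quad\text{on }[-1,2].$$
Both $\psi$ and $\hat\psi$ vanish at $0$ and $1$. The same bound therefore holds for $|\hat\psi'-\psi'|$ and $|\hat\psi-\psi|$.

For small $c_0$, the function $\hat\psi$ is strictly convex, so $\hat\psi'(\hat s)=0$. Thus $cI|\hat s-s|\le|\psi'(\hat s)|\le K\sqrt I\Delta$. By Lemma 1 and (3),

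$$|\hat s-s|\le\frac{K\Delta}{\sqrt I},\qquad\psi(\hat s)\le-I+K\Delta^2,\qquad|\hat\chi_j-\chi_j|\le K\sqrt I\Delta.\tag{10}$$

Next, $E_2e^g=1$ gives $|\log\hat Ee^f|\le K\Delta$. Hence $\|\hat g-g\|\le K\Delta$. Also $|\hat g|\le2A$. For small $c_0$ it follows that $\hat s\in[c,1-c]$ and $\operatorname{Var}_j\hat g\ge cI$.

The functions $\hat y_j$ lie in $[c,K]$, and
$$\|\hat y_j-y_j\|\le K\big(\|\hat g-g\|+|\hat s-s|\,\|g\|+|\hat\psi(\hat s)-\psi(s)|\big)\le K\Delta.$$
Writing $\mu_j=E_j\hat y_j$, we conclude that

$$|\mu_j-1|\le K\Delta,\qquad|\operatorname{Var}_j\hat y_j-\chi_j|\le K\sqrt I\Delta.\tag{11}$$

**Step 3: Cancellation of the first-order error.** Let $\delta=\hat g-g$. For $u\in[0,1]$, define
$$\begin{aligned}\Lambda_2(u)&=\log E_2e^{u\hat g}=\psi(u)+\log E_{V_u}e^{u\delta},\\ \Lambda_1(u)&=\log E_1e^{(u-1)\hat g}=\psi(u)+\log E_{V_u}e^{(u-1)\delta}.\end{aligned}$$
Since $\delta$ is bounded, $\log E_{V_u}e^{t\delta}\le tE_{V_u}\delta+K\Delta^2$ for $|t|\le1$. The linear terms cancel in the weighted sum, so

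$$(1-u)\Lambda_2(u)+u\Lambda_1(u)\le\psi(u)+K\Delta^2.\tag{12}$$

Also, $\log\mu_j=\Lambda_j(\hat s)-\hat\psi(\hat s)$. By (11),

$$\mu_2-\mu_1=\Lambda_2(\hat s)-\Lambda_1(\hat s)+O(\Delta^2).\tag{13}$$

**Step 4: The coarse estimate.** By (8) and Step 2,
$$\Lambda_2(1/2)=\hat\psi(1/2)+O(Z)=\psi(1/2)+O(\sqrt I\Delta).$$
Then (12) gives $\Lambda_1(1/2)\le\psi(1/2)+K\sqrt I\Delta$. For small $c_0$, both quantities are at most $-cI$.

Apply Ville's inequality to the products of $e^{\hat g/2}$ after $T^*$ and of $e^{-\hat g/2}$ before $T^*$. Using $N\ge Km$ and (7), we get

$$P[|\tilde T-T^*|\ge N]\le2e^{-cNI}\le2e^{-2mI}\le Ke_m.\tag{14}$$

**Step 5: The final estimate.** If $|\tilde T-T^*|<N$, then $(\ell-1)N<T^*<(\ell+2)N$. At most three integers $\ell$ satisfy this. By a union bound, it suffices to analyze the last two stages of the algorithm with one such $\ell$ held fixed.

For fixed $\ell$, the two calibration blocks and the detection window are independent. The calibration blocks are drawn from $P_1$ and $P_2$, respectively, and

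$$T^*-4N\le n_1\le T^*,\qquad n-T^*-5N\le n_2\le n-T^*.\tag{15}$$

In particular, $n_j\ge n_0/2$.

By Proposition 1, a miss requires $S(k)\ge S(T^*)$ for some $k$ with $|k-T^*|\ge m$. Condition on $\theta$. On the right of $T^*$, apply Lemma 3 to the increments $\hat g-\theta$ with $u=\hat s$. On the left, apply it to $\theta-\hat g$ with $u=1-\hat s$. Averaging over $\theta$ bounds the miss probability by

$$\frac K{1+\sqrt{mI}}\Big(e^{m\Lambda_2(\hat s)}Ee^{-\hat sm\theta}+e^{m\Lambda_1(\hat s)}Ee^{(1-\hat s)m\theta}\Big).\tag{16}$$

For a variable $Y$ bounded by a constant and $|z|\le1$, Taylor expansion gives
$$\log Ee^{z(Y-EY)}\le\tfrac12z^2(1+K|z|)\operatorname{Var}Y.$$
Apply this to each calibration sample, with $z=\pm tm/n_j$ and $|t|\le1$. Then use (10), (11) and (15) to replace $\operatorname{Var}_j\hat y_j$ and $\hat\chi_j$ by $\chi_j$, and $n_1,n_2$ by $T^*,n-T^*$. The resulting errors are $O(\rho)$, because
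$$\frac{m^2\sqrt I\Delta}{n_0}\le m\Delta^2+\frac{m^3I}{n_0^2}\le\rho.$$
We obtain
$$\log Ee^{tm\theta}\le tm(\mu_2-\mu_1)+\frac{m^2\sigma^2}2\big[t(2\hat s-1)+t^2\big]+K\rho.$$

At both $t=-\hat s$ and $t=1-\hat s$, the bracket equals $\hat s(1-\hat s)$. By (10), the middle term is then $R+O(\rho)$. By (13), (12) and (10), the logarithm of each summand in the parentheses of (16) is at most
$$m\big[(1-\hat s)\Lambda_2(\hat s)+\hat s\Lambda_1(\hat s)\big]+R+K\rho\le-mI+R+K\rho.$$
Together with (7) and (14), this proves (9). ∎

## Appendix E: Proof of Theorem 3

Let $\eta_j=m/k_j$ and $h_j=1-y_j$, so that $dQ_j=(1+\eta_jh_j)\,dP_j$. We have
$$|h_j|\le K,\qquad E_jh_j=0,\qquad E_jh_j^2=\chi_j,\qquad E_Vh_j=-\chi_j.$$
For $n_0\ge Km$, we have $|\eta_jh_j|\le1/2$. Thus each $Q_j$ is a probability distribution, and both perturbed pairs have log-ratio bounded by $A+1$.

By concavity,
$$\int q_1^sp_2^{1-s}=e^{-I}E_V(1+\eta_1h_1)^s\le e^{-I-s\eta_1\chi_1}.$$
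So $(Q_1,P_2)$ has Chernoff information at least $I_0=I+s\eta_1\chi_1$. Similarly, $(P_1,Q_2)$ has Chernoff information at least $I_1=I+(1-s)\eta_2\chi_2$. By (7), the two denominators in the theorem are at most $Ke^{-mI_0}/(1+\sqrt{mI})$ and $Ke^{-mI_1}/(1+\sqrt{mI})$.

The two laws of the data are
$$\mathbb P_0=Q_1^{\otimes k_1}\otimes P_2^{\otimes m}\otimes P_2^{\otimes k_2},\qquad\mathbb P_1=P_1^{\otimes k_1}\otimes P_1^{\otimes m}\otimes Q_2^{\otimes k_2}.$$
Put $\nu_i=e^{mI_i}\mathbb P_i$. By (5), the maximum in the theorem is at least

$$c(1+\sqrt{mI})\int\min\{d\nu_0,d\nu_1\}.\tag{17}$$

Let $\phi_j(u)=\log E_j(1+\eta_jh_j)^u$. The function $\Phi$ in (6) is
$$\Phi(u)=m\big[(1-u)I_0+uI_1+\psi(u)\big]+k_1\phi_1(1-u)+k_2\phi_2(u).$$
On $[0,1]$, the variance formula for $\phi_j''$ gives $0\le\phi_j''\le K\eta_j^2I$. As $\phi_j(0)=\phi_j(1)=0$, also $|\phi_j'|\le K\eta_j^2I$. Taylor expansion in $\eta_jh_j$ gives
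$$\phi_j(u)=-\tfrac12u(1-u)\eta_j^2\chi_j+O(\eta_j^3I).$$

Since $k_j\eta_j=m$ and $k_2\le n-T^*$, it follows that
$$\Phi(s)=\tfrac12s(1-s)m(\eta_1\chi_1+\eta_2\chi_2)+O(m^3I/n_0^2)\ge R-Km^3I/n_0^2.$$
Furthermore, $|\Phi'(s)|\le Km^2I/n_0$, and $\Phi''\asymp mI$ on $[0,1]$.

Because $s\in[c,1-c]$ and $n_0\ge Km$, the derivative $\Phi'$ has a zero $u^*\in(0,1)$ with $|u^*-s|\le Km/n_0$. By convexity,
$$\Phi(u^*)\ge\Phi(s)-|\Phi'(s)|\,|u^*-s|\ge R-Km^3I/n_0^2.$$

Under the tilt $u^*$, the variable $L$ is a sum of independent terms with ranges of length at most $K$. Its mean is zero and its variance is at most $KmI$. By (6) and Lemma 2(b),
$$\int\min\{d\nu_0,d\nu_1\}\ge e^{\Phi(u^*)}E^{(u^*)}e^{-|L|}\ge\frac{c\,e^{\Phi(u^*)}}{1+\sqrt{mI}}.$$
Substituting in (17) completes the proof. ∎

## Appendix F: DRE Models and Proofs of the Corollaries

We first record a standard bound for least-squares importance fitting [18].

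**Lemma 4.** *Let $\mathcal F$ be a finite set of functions bounded by $A$. Given independent samples $x_i\sim P_1$ and $x_i'\sim P_2$, $i\le N$, let $f$ minimize $\sum_i(e^{2h(x_i')}-2e^{h(x_i)})$ over $h\in\mathcal F$. Then Assumption 1 holds with $B=K(A)$ and*
$$\varepsilon_N^2=K(A)\Big(\min_{h\in\mathcal F}\|h-g\|^2+\frac{\log(2|\mathcal F|)}N\Big).$$

*Proof.* Subtract the loss of $g$ from the loss of $h$ on one pair of samples. The difference is bounded. It has mean $\mathcal E(h)=\|e^h-e^g\|^2\asymp\|h-g\|^2$ and variance at most $K\mathcal E(h)$.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$ its empirical mean is within
$$\tfrac12\mathcal E(h)+K(\log(2|\mathcal F|)+z)/N$$
of $\mathcal E(h)$ for every $h\in\mathcal F$. Comparing $f$ with the best $h$ proves the claim. ∎

**Proof of Corollary 1.** By compactness, all symbol probabilities are at least some $p_{\min}>0$, so $|g|\le A=\log(1/p_{\min})$. Raise each empirical frequency to at least $p_{\min}$, take the log-ratio, and clip it to $[-A,A]$. The error is at most $K$ times the largest frequency error. Hoeffding's inequality gives Assumption 1 with $\varepsilon_N^2=K/N$. Theorem 2 with $N=\lceil Km\rceil$ proves the upper bound.

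For the lower bound, $s$ and $\chi_j$ are smooth functions of the pair, by the implicit function theorem. They are therefore Lipschitz on $\mathcal P$.

Start from a maximizer of $R$ on $\mathcal H$. Move the pair a fraction $K'm/n$ of the way towards a fixed interior point of $\mathcal P$. Move $T^*$ by at most $m$, so that $T^*$ and $T^*+m$ are both admissible. This changes $R$ by $O(m^3/n^2)$. For a large constant $K'$, convexity places both perturbed pairs of Theorem 3 in $\mathcal P$. That theorem gives the lower bound. ∎

**Proof of Corollary 2.**

*Upper bounds.* The Hölder ball has a sup-norm $\delta$-net of log-cardinality at most $K\delta^{-d/\gamma}$ [19, Theorem 2.7.1]. Clip its elements to $[-A,A]$. Lemma 4 with $\delta=N^{-\gamma/(2\gamma+d)}$ gives $\varepsilon_N^2=KN^{-2\gamma/(2\gamma+d)}$. Theorem 2 with $N=\lfloor\tau n/10\rfloor$ then yields $\Pi\le Kr+K$.

If $\gamma>d/2$ and $m=o(n)$, choose instead $N=o(n)$ with $N\ge Km$ and $\varepsilon_N^2=o(n^{-1/2})$. The remainder in Theorem 2 is then $o(1+m^2/n)$.

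*The term $\alpha^2/n$.* Fix a pair in $\mathcal P$ and $\vartheta\in(\tau,1-\tau)$, and let $T^*=\lfloor\vartheta n\rfloor$. Since $C^\gamma$ is a Banach algebra, the perturbations $\log(1+\eta_jh_j)$ of Appendix E have Hölder norm $O(m/n)$. Both perturbed instances thus lie in $\mathcal H$ when $m/n$ is small. Theorem 3 gives
$$\Pi\ge R-Km^3/n^2-K\ge cm^2/n-K.$$
When $m=o(n)$, choose the pair and $\vartheta$ to nearly maximize $nR/m^2$. This gives the lower bound in the last assertion.

*The nonparametric term.* Let $P_2$ be uniform and let $G=[0,1/2]^d$. Fix a smooth density $p_1\not\equiv1$ with $p_1=1$ on $G$ and $\|\log p_1\|_{C^\gamma}<A/2$.

Let $M=\lceil n^{1/(2\gamma+d)}\rceil$, and divide $G$ into $M^d$ equal cubes with lower corners $z_k$. Fix a smooth nonzero function $\varphi$ with zero integral and compact support in $(0,1)^d$. Put
$$\varphi_k(x)=\kappa M^{-\gamma}\varphi(2M(x-z_k)),\qquad q_\xi=1+\sum_k\xi_k\varphi_k,\qquad\xi\in\{-1,1\}^{M^d}.$$
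For a small constant $\kappa$, every pair $(P_1,Q_\xi)$ belongs to $\mathcal P$. With $b=\int\varphi_k^2$ and $\omega=M^db$, we have
$$nb\le K\kappa^2,\qquad\omega\asymp\kappa^2n^{-2\gamma/(2\gamma+d)}.$$

Let $s,I$ refer to $(P_1,P_2)$. Strong concavity of $z^{1-s}$ near $z=1$ gives
$$\int p_1^sq_\xi^{1-s}=e^{-I}+\int_G(q_\xi^{1-s}-1)\le e^{-I-c_1\omega},$$
where $c_1>0$ does not depend on $\kappa$. By (7),

$$e_m(P_1,Q_\xi)\le Ke^{-c_1m\omega}e_m(P_1,P_2).\tag{18}$$

Draw $\xi$ uniformly. Let $\mathbb P_0,\mathbb P_1$ be the resulting mixture laws with changes at $T=\lfloor n/2\rfloor$ and $T+m$. Let $Y$ be the series with each sample in $G$ replaced by a single symbol. Under either law, $Y$ is independent of $\xi$ and is distributed as it would be for the pair $(P_1,P_2)$. By data processing, the overlap $\int\min$ of its two laws is at least $e_m(P_1,P_2)$.

Condition on $Y$, and reveal the samples in $G$ from right to left. Their successive conditional laws under $\mathbb P_0$ and $\mathbb P_1$ differ only at times in $(T,T+m]$. At those times, the law under $\mathbb P_1$ is uniform on $G$. The law under $\mathbb P_0$ has relative density $1+\sum_k\bar\xi_k\varphi_k$, where $\bar\xi$ is the current posterior mean of $\xi$. Bounding KL divergence by $\chi^2$ divergence, each such time contributes at most $2^db\,E\sum_k\bar\xi_k^2$.

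By Pinsker's inequality and independence of the signs, $E\sum_k\bar\xi_k^2$ is at most twice the mutual information between $\xi$ and the revealed samples. That information is at most $n2^d\omega$. Indeed, given $\xi$ the samples are independent, and each has $\chi^2$ divergence $2^d\omega$ from the uniform law on $G$. The chain rule now gives, for small $\kappa$,
$$KL\big(\mathbb P_0(\cdot\mid Y)\,\|\,\mathbb P_1(\cdot\mid Y)\big)\le2\cdot4^d(nb)\,m\omega\le\tfrac12c_1m\omega.$$

The Bretagnolle–Huber inequality [20, Lemma 2.6] states that $\int\min\{dP,dQ\}\ge\frac12e^{-KL(P\|Q)}$. Applying it conditionally on $Y$,
$$\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge\tfrac12e^{-c_1m\omega/2}e_m(P_1,P_2).$$
Inequality (5) also holds for mixtures. Together with (18), it gives $\Pi\ge c_1m\omega/2-K$. Averaging the two lower bounds proves $\Pi\ge cr-K$. ∎

**Proof of Corollary 3.** In the notation of Appendix B, $w=F_{T^*}(g)$, where
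$$F_{T^*}(z)=\frac{\lambda e^z+1-\lambda}{\lambda'e^z+1-\lambda'}.$$
This function is strictly increasing and is determined by $T^*$, $T_{\rm split}$ and $n$.

For each candidate change point $t$, clip $w$ to $F_t([-A,A])$ and apply $F_t^{-1}$. This produces fewer than $n$ functions bounded by $A$, one of which is $g$. Lemma 4 gives $\varepsilon_N^2\le K\log(2n)/N$.

Theorem 2 with $N=\lfloor\tau n/10\rfloor$ yields
$$\beta\le Ke_m\exp\{K(m^2+m\log(2n))/n\}.$$
Since $m\log(2n)/n\le m^2/n+K$, the claim follows. ∎
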